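# Qualitative robustness and weak continuity: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent, identically distributed data in a Polish space, we turn Hampel's theorem into an equivalence that requires neither consistency nor representation by a functional. A procedure is qualitatively robust at $P$ if and only if its distribution over subsamples of size $n$ from a data set of size $n^2$ is weakly continuous at $P$, uniformly for large $n$. We determine exactly which sizes can replace $n^2$. We also give a necessary and sufficient condition for robustness at a fixed sample size, and thereby characterize Hampel's original notion, which involves all sample sizes.

*AMS subject classifications:* Primary 62F35; secondary 60B10, 60G09.
*Keywords and phrases:* qualitative robustness, weak continuity, subsampling, exchangeable arrays.

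## 1. Qualitative robustness

Hampel [12] called a procedure robust if a small change in the law of the observations causes only a small change in the law of the result, whatever the sample size. Throughout, the observations are independent and identically distributed in a complete separable metric space $(\mathcal X,d)$. A *procedure* is a sequence of statistics $t_n$ on $\mathcal X^n$ with values in a separable metric space $(\Theta,\ell)$. The statistics may depend on the order of the data and may be randomized; formally, they are Markov kernels. We write $\mathcal L_Q(t_n)$ for the law of $t_n$ under sampling from $Q$, $\pi$ for the Prokhorov metric, and $\Delta_x$ for the empirical probability of a data set $x$.

**Definition 1.** A procedure is *qualitatively robust* at $P$ if for every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that, for all $Q$ and all $n\ge n_0$,
$$\pi(P,Q)\le\delta\quad\text{implies}\quad \pi(\mathcal L_P(t_n),\mathcal L_Q(t_n))<\epsilon .$$
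It is *fully robust* at $P$ if one can always take $n_0=1$. It is *$n$-robust* at $P$ if, for the given $n$, the map $Q\mapsto\mathcal L_Q(t_n)$ is weakly continuous at $P$.

The first notion is that of Huber [14] and Mizera [18], and the second is Hampel's. A procedure is fully robust exactly when it is qualitatively robust and $n$-robust for every $n$.

Let $T$ be a possibly set-valued functional. In Mizera's terminology, a procedure that selects its value from $T(\Delta_x)$ is a *lawful version* of it. The functional is *weakly continuous* at $P$ if $T(P)$ is a single point and all values of $T(Q)$ approach this point as $Q\to P$. Theorem 1 of Mizera [18] states that every lawful version is then qualitatively robust at $P$. His converse assumes, among other things, consistency at every law in the domain of $T$. The converses of Cuevas [8] and Zähle [22, Theorem 2.4] also assume consistency throughout the model.

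Two examples show what these results leave open. First, let $\mathcal X=\{0,1\}$ and let $t_n$ be the parity of the number of ones; Blanc et al. [4] mention a similar statistic. Its law tends to the uniform one, uniformly near any nondegenerate $P$. So it is qualitatively robust there, although it is not consistent and one observation can reverse it.

Second, let $P$ be uniform on $[0,1]$, so that the median is weakly continuous at $P$. Select the left endpoint of the median interval when all observations are rational, and the right endpoint otherwise. Under $P$, the statistic $t_2$ is the larger observation. Under the uniform law on $\{1/k,\dots,k/k\}$, it is the smaller one. This bounded lawful version is therefore not $2$-robust. Hampel [12, Theorem 1a] excludes such behavior by assuming that $t_n$ is continuous $P^n$-almost everywhere, and Zähle [22, Theorem 2.5] assumes continuity everywhere. Mizera [18, Section 2] suggests that some weaker local condition might do, and leaves its formulation open.

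We give necessary and sufficient conditions for each of the three properties in Definition 1. They apply to every procedure at every $P$.

## 2. Weak continuity

For $x\in\mathcal X^N$ with $N\ge n$, let $S_n(x)$ be the law of $t_n$ computed from $n$ entries of $x$, drawn successively at random without replacement. This is the subsampling distribution, without centering or scaling. For given $n$ and $N$, it is a functional of $\Delta_x$. A *scale* is a sequence of integers $N_n\ge n$.

**Definition 2.** A procedure is *weakly continuous at $P$ on the scale $N_n$* if for every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$ and all $x,y\in\mathcal X^{N_n}$,
$$\pi(\Delta_x,P)\le\delta\ \text{ and }\ \pi(\Delta_y,P)\le\delta\quad\text{imply}\quad \pi(S_n(x),S_n(y))<\epsilon .$$

On the smallest scale, $N_n=n$, no observation is left out. Every lawful version of a functional that is weakly continuous at $P$ satisfies the condition on this scale. The condition weakens as the scale grows (Lemma 2), and eventually it becomes necessary. Call a scale *ample* if
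$$\liminf_n N_n/n^2>0\quad(\mathcal X\text{ infinite}),\qquad\qquad \liminf_n N_n/n>1\quad(\mathcal X\text{ finite}).$$

**Theorem 1.** *Let $t_n$ be any procedure and $P$ any law on $\mathcal X$.*

*(i) If $t_n$ is weakly continuous at $P$ on some scale, then it is qualitatively robust at $P$.*

*(ii) If $t_n$ is qualitatively robust at $P$, then it is weakly continuous at $P$ on every ample scale.*

Mizera's Theorem 1 is contained in the case $N_n=n$ of part (i). Part (ii) is a converse without any consistency assumption.

The criterion is easiest to read when $t_n$ converges in probability to a point $\theta$ under $P$, with nothing assumed under other laws. Robustness at $P$ then means that in *every* data set of size $n^2$ resembling $P$, most subsamples of size $n$ give a value near $\theta$, provided $n$ is large. On a finite sample space it is enough to omit a random one percent of the data.

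The next theorem shows that the range of scales in (ii) cannot be enlarged.

**Theorem 2.** *Suppose that $\mathcal X$ has at least two points and that the scale $N_n$ is not ample. For every $P$ there is a nonrandomized, permutation-invariant procedure with values in $\{0,1\}$ that is qualitatively robust at every law, but is not weakly continuous at $P$ on this scale. If $\mathcal X$ is infinite, the procedure can be taken of the form $t_n(x)=T(\Delta_x)$.*

In particular, robustness alone does not imply weak continuity of $T$ itself.

We turn to a fixed sample size. Put $[N]=\{1,\dots,N\}$, and $x_I=(x_{i_1},\dots,x_{i_r})$ for $I=(i_1,\dots,i_r)\in[N]^r$.

**Definition 3.** A bounded Borel function $H$ on $\mathcal X^r\times\mathcal X^r$ is *negligible* at $P$ if for every $\epsilon>0$ there is $\delta>0$ such that
$$\frac1{N^r}\sum_{I\in[N]^r}|H(x_I,y_I)|\le\epsilon$$
for all $N$ and all $x,y\in\mathcal X^N$ with $\pi(\Delta_x,P)\le\delta$ and $N^{-1}\sum_i\min\{d(x_i,y_i),1\}\le\delta$.

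Here $y$ arises from $x$ by small errors and a few gross ones. Each observation is altered once, and the altered value serves in every tuple that contains it.

For a bounded continuous function $\varphi$ on $\Theta$ and $1\le r\le n$, put
$$f^\varphi(x)=\int\varphi\,\mathrm dS_n(x)\quad(x\in\mathcal X^n),\qquad f_r^\varphi(x)=\int f^\varphi(x,z)\,P^{n-r}(\mathrm dz)\quad(x\in\mathcal X^r).$$
These functions are symmetric. If $t_n$ is nonrandomized and permutation-invariant, then $f^\varphi=\varphi\circ t_n$. The *mixed difference* of a function $g$ on $\mathcal X^r$ is
$$\nabla g(x,y)=\int g\ \mathrm d\bigl[(\delta_{y_1}-\delta_{x_1})\otimes\dots\otimes(\delta_{y_r}-\delta_{x_r})\bigr].$$
For $r=2$ it equals $g(y_1,y_2)-g(x_1,y_2)-g(y_1,x_2)+g(x_1,x_2)$.

**Theorem 3.** *A procedure is $n$-robust at $P$ if and only if $\nabla f_r^\varphi$ is negligible at $P$ for every bounded continuous $\varphi$ and every $r=1,\dots,n$.*

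The difficult direction is necessity. Robustness concerns only laws, in which changes of opposite sign may cancel, whereas Definition 3 averages absolute values. Theorems 1 and 3 together characterize Hampel's original notion.

**Corollary 1.** *A procedure is fully robust at $P$ if and only if it is weakly continuous at $P$ on the scale $n^2$ and satisfies the condition of Theorem 3 for every $n$. For a lawful version of a functional weakly continuous at $P$, the second requirement alone is necessary and sufficient.*

The criterion simplifies when robustness is also required at slightly reweighted versions of $P$. Write $gP$ for the law with probability density $g$ relative to $P$.

**Theorem 4.** *For any procedure, any $P$ and any fixed $n$, the following are equivalent.*

*(i) For some $\eta>0$, the procedure is $n$-robust at every $gP$ with $|g-1|\le\eta$.*

*(ii) It is $n$-robust at every $gP$ with $g$ bounded.*

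*(iii) The function $\pi(S_n(x),S_n(y))$ on $\mathcal X^n\times\mathcal X^n$ is negligible at $P$.*

For a nonrandomized, permutation-invariant statistic, the function in (iii) is $\min\{\ell(t_n(x),t_n(y)),1\}$. Stability of the law, as in (i), thus forces stability of the computed value.

**Example 1.** *Hampel's almost everywhere continuity is not necessary, even after a change on a null set.* Let $P$ be uniform on $[0,1]$, and let $C\subset[0,1]$ be a perfect, nowhere dense set of positive measure. Every open interval meeting $C$ contains infinitely many gaps of $C$. Enumerate the pairs $(U_j,U_j')$ of open intervals with rational endpoints that both meet $C$. Choose gaps $G_j\subset U_j$ and $G_j'\subset U_j'$, all distinct. Set $T(\mu)=1$ if $\mu=(\delta_x+\delta_{x'})/2$ with $x\in G_j$ and $x'\in G_j'$ for some $j$, and $T(\mu)=0$ otherwise.

This functional vanishes near $P$. If $Q\to P$, then $Q(G)\to P(G)$ uniformly over intervals $G$. Since the gaps are disjoint,
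$$\mathbb P_Q[t_2=1]=2\sum_jQ(G_j)Q(G_j')\longrightarrow\mathbb P_P[t_2=1].$$
Also $t_1=0$, and for fixed $n>2$ the event $t_n=1$ requires a tie, whose probability tends to $0$. Hence the procedure is fully robust at $P$.

However, every neighborhood of a point of $C\times C$ contains a product of matched gaps, where $t_2=1$, and a product of unmatched gaps, where $t_2=0$. Any function equal to $t_2$ almost everywhere is therefore discontinuous on all of $C\times C$.

**Example 2.** *Robustness at a single $P$ does not imply (iii) of Theorem 4.* Let $P$ be uniform on $[-1,1]$. Let $s=1$ on $[-1,-\frac12)$ and $s=-1$ on $[-\frac12,0)$. Let $w=-1$ on the rationals and $w=1$ elsewhere. For $x<0<x'$ put $t_2(x,x')=t_2(x',x)=s(x)w(x')$, and put $t_2=0$ in all other cases. Then
$$\mathbb P_Q[t_2=\pm1]=Q[-1,0)\,Q(0,1]\pm\int_{[-1,0)}s\,\mathrm dQ\int_{(0,1]}w\,\mathrm dQ .$$
The first integral tends to $0$ as $Q\to P$, so the procedure is $2$-robust at $P$. Yet rounding the data to nearby rationals reverses the sign of $t_2$ with probability close to $1/2$.

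## 3. Proofs

We write $Qh=\int h\,\mathrm dQ$. Let $BL$ be the class of functions whose supremum norm and Lipschitz constant add up to at most $1$, and let $\beta(P,Q)=\sup_{h\in BL}|Ph-Qh|$. Since $\frac23\pi^2\le\beta\le2\pi$ (see [18, (6)]), either metric may be used in the definitions.

On a separable metric space there are continuous functions $h_j$ with $|h_j|\le1$ such that $\sum_j2^{-j}|Ph_j-Qh_j|$ metrizes weak convergence; see Parthasarathy [19, Section II.6]. We call them a *determining sequence*.

**Lemma 1.** *Let $D_k$ be random probabilities, and $R$ a fixed probability, on a Polish space. If $\mathbb E\,D_kh\to Rh$ and $\operatorname{var}(D_kh)\to0$ for every bounded continuous $h$, then $D_k\to R$ in probability.*

*Proof.* Apply the Chebyshev inequality to each member of a determining sequence. □

In particular, let $N_k\to\infty$. The lemma applies to the empirical probability of $N_k$ independent draws from laws $R_k\to R$. It also applies to $N_k$ draws without replacement from data sets whose empirical probabilities tend to $R$. In both cases the variance is at most $\sup h^2/N_k$.

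**Lemma 2.** *A procedure is weakly continuous at $P$ on the scale $N_n$ if and only if*
$$\beta\bigl(S_{n_k}(x^k),\mathcal L_P(t_{n_k})\bigr)\to0\quad\text{whenever } n_k\to\infty,\ x^k\in\mathcal X^{N_{n_k}},\ \Delta_{x^k}\to P. \tag{1}$$
*In that case it is qualitatively robust at $P$, and weakly continuous at $P$ on every scale $N_n'\ge N_n$.*

*Proof.* Condition (1) implies Definition 2 by the triangle inequality. Conversely, assume Definition 2 and take $n_k,x^k$ as in (1). By Lemma 1, such $x^k$ exist for every sequence $n_k\to\infty$. If $X^k$ are random data sets of size $N_{n_k}$ with $\Delta_{X^k}\to P$ in probability, then
$$\beta\bigl(\mathbb E\,S_{n_k}(X^k),S_{n_k}(x^k)\bigr)\le\mathbb E\,\beta\bigl(S_{n_k}(X^k),S_{n_k}(x^k)\bigr)\to0 .$$
If $X^k$ is an independent sample from $Q_k\to P$, then $\mathbb E\,S_{n_k}(X^k)=\mathcal L_{Q_k}(t_{n_k})$. The choice $Q_k=P$ gives (1), and a general $Q_k$ then gives robustness.

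Finally, let $X^k$ be drawn without replacement from a data set $y^k$ of size $N'_{n_k}$ with $\Delta_{y^k}\to P$. Then $\mathbb E\,S_{n_k}(X^k)=S_{n_k}(y^k)$, which gives (1) on the larger scale. □

The next lemma rules out cancellation in Theorems 3 and 4. For a bounded Borel function $H$ on $\mathcal Z^r$ and laws $\Lambda_1,\dots,\Lambda_r$ on a Polish space $\mathcal Z$, define the *cut norm*
$$\|H\|_{\Lambda_1,\dots,\Lambda_r}=\sup\left|\int H(z_1,\dots,z_r)\prod_{a=1}^rw_a(z_a)\,\Lambda_a(\mathrm dz_a)\right|,$$
where the supremum is over Borel functions $w_a:\mathcal Z\to[-1,1]$.

We use the Aldous–Hoover theorem in the form given by Kallenberg [15, Corollary 7.23]. Let $(Y_I)_{I\in\mathbb N^r}$ be an array with values in a Polish space whose law is invariant under separate permutations of the $r$ indices. Then the array has the same law as
$$\Bigl(F\bigl((\xi_{J,I_J})_{J\subseteq[r]}\bigr)\Bigr)_{I\in\mathbb N^r}. \tag{2}$$
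Here $F$ is measurable, $I_J=(i_a)_{a\in J}$, and the variables $\xi_{J,\mathbf i}$, for $J\subseteq[r]$ and $\mathbf i\in\mathbb N^J$, are independent and uniform on $[0,1]$.

**Lemma 3.** *Let $R$ be a law on $\mathcal Z$. If $\|H\|_{\Lambda_1,\dots,\Lambda_r}\to0$ whenever all the $\Lambda_a$ tend weakly to $R$, then $\int|H|\,\mathrm d\Lambda^r\to0$ as $\Lambda\to R$.*

*Proof.* By assumption, there is a bounded continuous function $\omega$ with $\omega(0)=0$ such that
$$\|H\|_{\Lambda_1,\dots,\Lambda_r}\le\omega\bigl(\max_a\pi(\Lambda_a,R)\bigr).$$
Suppose that $R_k\to R$ and $\int|H|\,\mathrm dR_k^r\ge c>0$. For given $k$, let $Z_{a,i}$ ($a\in[r]$, $i\in\mathbb N$) be independent with law $R_k$. Put $W_I=H(Z_{1,i_1},\dots,Z_{r,i_r})$, and let $\Delta_{a,L}$ be the empirical probability of $Z_{a,1},\dots,Z_{a,L}$. For every $L$ and every outcome,
$$\max_{s\in[-1,1]^{r\times L}}\left|\frac1{L^r}\sum_{I\in[L]^r}W_I\prod_{a=1}^rs_{a,i_a}\right|\le\omega\bigl(\max_a\pi(\Delta_{a,L},R)\bigr). \tag{3}$$
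To see this, take for $w_a(z)$ the average of the $s_{a,i}$ over those $i\le L$ with $Z_{a,i}=z$.

The joint laws of $((Z_{a,i}),(W_I))$ are tight in $k$. Pass to a weak limit along a subsequence, and keep the same letters for the limiting variables. Both sides of (3) are continuous functions of finitely many of the $Z_{a,i}$ and $W_I$, so (3) still holds almost surely. The $Z_{a,i}$ are now independent with law $R$, and $\mathbb E|W_I|\ge c$.

The array $Y_I=(W_I,Z_{1,i_1},\dots,Z_{r,i_r})$ is invariant under separate permutations, so we may take it in the form (2). Let $F_0$ be the component of $F$ that gives $W_I$.

Each $Z_{a,i}$ is almost surely a function of $\xi_\emptyset$ and $\xi_{\{a\},i}$. For $r=1$ this is immediate. For $r>1$, take $I$ and $I'$ that both have $i$ in position $a$ and differ in every other position. Given these two $\xi$'s, the entries $Y_I$ and $Y_{I'}$ are independent, and both contain $Z_{a,i}$. Hence the conditional law of $Z_{a,i}$ is degenerate. The right side of (3) thus depends only on the $\xi$'s with $|J|\le1$.

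Fix Borel sets $B_J\subseteq[0,1]$, $J\subseteq[r]$, with Lebesgue measures $b_J>0$. Let $\Omega_L$ be the event that $\xi_{J,\mathbf i}\in B_J$ for all $|J|\ge2$ and all $\mathbf i\in[L]^J$. This event has positive probability and is independent of the $\xi$'s with $|J|\le1$. By (3), almost surely,
$$\left|\frac1{L^r}\sum_{I\in[L]^r}W_I\prod_{|J|\le1}\mathbf 1\{\xi_{J,I_J}\in B_J\}\right|\le\omega\bigl(\max_a\pi(\Delta_{a,L},R)\bigr).$$
Take expectations conditionally on $\Omega_L$. All summands on the left have the same conditional mean, and the conditioning does not affect the right side. Therefore
$$\Bigl(\prod_{|J|\ge2}b_J\Bigr)^{-1}\left|\int_{\prod_JB_J}F_0\right|\le\mathbb E\,\omega\bigl(\max_a\pi(\Delta_{a,L},R)\bigr).$$
The left side does not depend on $L$, while the right side tends to $0$ by Lemma 1. So $F_0$ integrates to zero over every measurable rectangle, and vanishes almost everywhere. This contradicts $\mathbb E|W_I|\ge c$. □

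*Proof of Theorem 1.* Part (i) is contained in Lemma 2. For (ii), let the scale be ample. Its first finitely many terms are irrelevant. If $\mathcal X$ is finite, Lemma 2 therefore lets us assume that $N_n=n+2\lceil\gamma n\rceil$ for some $\gamma\in(0,1)$.

We verify (1), suppressing the index $k$ in $n$, $N$ and $x$. Take any $\varphi=\varphi_k\in BL$ and put $f=f^\varphi-P^nf^\varphi$, so that $|f|\le2$. We must show that the average of $f$ over the subsamples of $x$ tends to $0$. Robustness and the bound on $f$ give
$$\mathbb E\,D^nf\to0\quad\text{whenever the random laws } D=D_k \text{ tend to } P \text{ in probability.} \tag{4}$$

*Infinite $\mathcal X$.* For large $k$ we have $N\ge4n$, and $n^2/N$ is bounded. For $I\in[N]^n$, let $m_l(I)$ be the number of $j<l$ with $i_j=i_l$. For complex $\lambda$ with $|\lambda|<2$, put
$$p_\lambda(I)=\prod_{l=1}^n\frac{1+\lambda m_l(I)}{N+\lambda(l-1)},\qquad G_k(\lambda)=\sum_{I\in[N]^n}p_\lambda(I)f(x_I).$$
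The weights $p_{-1}$ describe sampling without replacement, so $G_k(-1)$ is the average in question. The functions $G_k$ are holomorphic. Summing over $i_n,\dots,i_1$ in turn gives
$$\sum_I|p_\lambda(I)|\le\prod_{l=1}^n\frac{N+2(l-1)}{N-2(l-1)}\le\exp(4n^2/N),$$
because $(1+u)/(1-u)\le \mathrm e^{4u}$ for $0\le u\le\frac12$. Hence the $G_k$ are uniformly bounded.

Fix a real $\lambda\in(0,1)$. Let $(w_1,\dots,w_N)$ have the Dirichlet law with all parameters $1/\lambda$, and put $D=\sum_iw_i\delta_{x_i}$. The Dirichlet moment formula gives $\mathbb E\,w_{i_1}\cdots w_{i_n}=p_\lambda(I)$, so $G_k(\lambda)=\mathbb E\,D^nf$. Moreover,
$$\mathbb E\,Dh=\Delta_xh,\qquad\operatorname{var}(Dh)\le\frac{\sup h^2}{1+N/\lambda}.$$
By Lemma 1 and (4), $G_k(\lambda)\to0$. Vitali's convergence theorem extends this from $(0,1)$ to the whole disc. In particular, $G_k(-1)\to0$.

*Finite $\mathcal X$.* Put $g=\lceil\gamma n\rceil$ and $M=n+g$, so that $N=M+g\le3n$. Let $Q=\Delta_x$. Arguing along subsequences, we may assume that $Q$ has a fixed number $q+1$ of atoms. Choose an orthonormal basis $h_0=1,h_1,\dots,h_q$ of $L^2(Q)$. The atoms have mass at least $1/N$, so $|h_i|\le\sqrt{3n}$.

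For a multi-index $\alpha=(\alpha_1,\dots,\alpha_q)$ with $|\alpha|\le n$, let $e^n_\alpha(z)$ be the sum of the products $h_{j_1}(z_1)\cdots h_{j_n}(z_n)$ in which each index $i\ge1$ occurs exactly $\alpha_i$ times. These functions form an orthogonal basis of the symmetric part of $L^2(Q^n)$. Their squared norms are $(n)_{|\alpha|}/\alpha!$, where $(n)_j$ is the falling factorial. Write $f=\sum c_\alpha e_\alpha^n/\|e_\alpha^n\|$, so that $\sum c_\alpha^2\le4$. For $u\in\mathbb C^q$, put
$$G_k(u)=\int f(z)\prod_{l=1}^n\Bigl(1+n^{-1/2}\sum_{i=1}^qu_ih_i(z_l)\Bigr)Q^n(\mathrm dz)=\sum_\alpha c_\alpha\left(\frac{(n)_{|\alpha|}}{n^{|\alpha|}\alpha!}\right)^{1/2}u^\alpha .$$
By the Cauchy–Schwarz inequality, $|G_k(u)|\le2\exp(\frac12\sum|u_i|^2)$.

For real $u$ with $\sum|u_i|<\frac12$, the measure $(1+n^{-1/2}\sum u_ih_i)Q$ is a probability. It lies within $n^{-1/2}$ of $Q$ in total variation, so it tends to $P$, and $G_k(u)\to0$ by (4). Montel's theorem and the identity theorem show that $G_k\to0$ locally uniformly. Hence $c_\alpha\to0$ for each $\alpha$.

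For $y\in\mathcal X^M$, let $Uf(y)$ be the average of $f$ over the subsamples of $y$. Counting terms gives $Ue^n_\alpha=\bigl((n)_{|\alpha|}/(M)_{|\alpha|}\bigr)e^M_\alpha$. Consequently,
$$\int(Uf)^2\,\mathrm dQ^M=\sum_\alpha c_\alpha^2\frac{(n)_{|\alpha|}}{(M)_{|\alpha|}}\le\sum_\alpha c_\alpha^2(1+\gamma)^{-|\alpha|}\to0. \tag{5}$$
The average we need is $\int Uf\,\mathrm d\Gamma$, where $\Gamma$ is the law of $M$ draws without replacement from $x$. By (5), it suffices to bound $\mathrm d\Gamma/\mathrm dQ^M$ uniformly in $k$.

Now $\Gamma$ is the law of the first $M$ of $N$ independent draws from $Q$, conditioned on all $N$ having empirical probability $Q$. Its density is therefore at most $\max_z\mu_g(z)/\mu_N(NQ)$, where $\mu_L$ is the multinomial law of the counts in $L$ draws. With $p(\lambda,j)=\mathrm e^{-\lambda}\lambda^j/j!$, we have
$$\mu_L(z)=\frac1{p(L,L)}\prod_bp(LQ\{b\},z_b),$$
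the product being over the atoms of $Q$. Stirling's formula gives $p(\lambda,j)\le\lambda^{-1/2}$ for all $j$, and $p(j,j)\ge1/(\mathrm e\sqrt j)$ for $j\ge1$. So the density is at most $\mathrm e\,(\mathrm e\sqrt{N/g})^{q+1}$, and $N/g\le3/\gamma$. □

*Proof of Theorem 2.* In each case we construct a procedure with $\sup_Q\mathbb P_Q[t_n=1]\to0$, which is therefore qualitatively robust everywhere. We also construct $n_j\to\infty$ and data sets $x^j$ of size $L_j=N_{n_j}$ with $\Delta_{x^j}\to P$ and $S_{n_j}(x^j)\to\delta_1$. This violates (1).

*Infinite $\mathcal X$.* Choose increasing $n_j$ with $\gamma_j=\sqrt{L_j}/n_j\to0$. Put $m_j=\sqrt{L_j}/2$ and $s_j=\lceil\gamma_jL_j\rceil$. Then
$$m_j\to\infty,\qquad s_j/L_j\to0,\qquad m_j^2/s_j\to\infty ,$$
and we may assume $m_j\ge2$. Take disjoint sets $A_j\subset\mathcal X$ with $s_j$ points. Let $E_j$ be the set of laws that give each point of $A_j$ mass $0$ or $1/n_j$, and give at least $m_j$ of these points mass $1/n_j$.

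The empirical probability of a sample of size $n$ from $Q$ can lie in $E_j$ only if $n=rn_j$ for an integer $r$, and the number of observations in $A_j$ is $rs$ for an integer $s\ge m_j$. Condition on this number, and let $q_b=Q(\{b\}\mid A_j)$. The conditional probability of $E_j$ is
$$\frac{(rs)!}{(r!)^s}\sum_{B\subseteq A_j,\ |B|=s}\ \prod_{b\in B}q_b^{\,r}. \tag{6}$$
For $r=1$, Maclaurin's inequality shows that (6) is largest for uniform $q$. It is then at most $\exp(-m_j(m_j-1)/(2s_j))$.

For $r\ge2$, use $\prod_{b\in B}q_b\le s^{-s}$ and $\sum_B\prod_{b\in B}q_b\le1/s!$. By Stirling's formula, (6) is at most
$$\frac{(rs)!}{(r!)^s\,s^{s(r-1)}\,s!}\le\mathrm e\sqrt{rs}\left(\frac{\mathrm e^2}{2\pi r}\right)^{s/2}\le2\mathrm e\sqrt s\,(0.6)^{s/2}\,r^{-1/2},$$
where $\pi$ is, in this line only, the usual constant.

Thus the probability of $E_j$ is at most $\epsilon_jr^{-1/2}$ for all $Q$ and $r$, with $\epsilon_j\to0$. Pass to a subsequence with $\sum\epsilon_j<\infty$, and let $T$ be the indicator of $\bigcup_jE_j$. Then, as $n\to\infty$,
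$$\sup_Q\mathbb P_Q[t_n=1]\le\sum_j\epsilon_j\min\bigl\{1,\sqrt{n_j/n}\bigr\}\to0 .$$

Let $x^j$ contain each point of $A_j$ once, together with $L_j-s_j$ entries outside $A_j$. Since $P(A_j)\to0$, Lemma 1 applied to $P(\,\cdot\mid\mathcal X\setminus A_j)$ lets us choose these entries so that $\Delta_{x^j}\to P$. The number of points of $A_j$ in a subsample of size $n_j$ is hypergeometric. Its mean is at least $2m_j$, and its variance is at most its mean. So it is at least $m_j$ with probability tending to $1$, and then $t_{n_j}=1$.

*Finite $\mathcal X$.* Choose increasing $n_j$ with $\eta_j=(L_j-n_j+1)/n_j\to0$, and fix $b\in\mathcal X$. Take data sets $x^j$ with $\Delta_{x^j}\to P$. By changing $O(\sqrt{L_j})$ entries, we can arrange that the proportion $p_j$ of entries equal to $b$ satisfies $v_j=n_jp_j(1-p_j)\to\infty$.

Let $K$ be the number of occurrences of $b$ in the sample, and put $w_j=\eta_j^{1/4}\sqrt{v_j}$. Set $t_n=1$ if $n=n_j$ and $|K-n_jp_j|\le w_j$, and $t_n=0$ otherwise. Under subsampling from $x^j$, the count $K$ has mean $n_jp_j$ and variance at most $\eta_jv_j$. Hence $S_{n_j}(x^j)\to\delta_1$.

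Under independent sampling from any $Q$, Stirling's formula bounds the probability of $K=i$ by $(i(n_j-i)/n_j)^{-1/2}$. For large $j$ and $|i-n_jp_j|\le w_j$, this is at most $(v_j/2)^{-1/2}$. Therefore
$$\sup_Q\mathbb P_Q[t_{n_j}=1]\le(2w_j+1)(v_j/2)^{-1/2}\to0 .\qquad\square$$

For the remaining proofs, let $\mathcal Z=\mathcal X^2$, and regard functions on $\mathcal X^r\times\mathcal X^r$ as functions of $r$ pairs. Let $\bar P$ be the law of $(X,X)$, where $X$ has law $P$. Laws $\Lambda$ on $\mathcal Z$ tend to $\bar P$ exactly when their first marginals tend to $P$ and $\int\min\{d,1\}\,\mathrm d\Lambda\to0$.

**Lemma 4.** *A bounded Borel function $H$ is negligible at $P$ if and only if $\int|H|\,\mathrm d\Lambda^r\to0$ as $\Lambda\to\bar P$.*

*Proof.* Definition 3 is this statement restricted to empirical $\Lambda$. Given arbitrary $\Lambda_k\to\bar P$, let $D_k$ be the empirical probability of $k$ draws from $\Lambda_k$. If $H$ is negligible, Lemma 1 gives $\mathbb E\int|H|\,\mathrm dD_k^r\to0$. This expectation differs from $\int|H|\,\mathrm d\Lambda_k^r$ only through tuples with a repeated index, and hence by at most $r^2\sup|H|/k$. □

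*Proof of Theorem 3.* Fix $\varphi$ and write $f=f^\varphi$. Since $Q^nf=\int\varphi\,\mathrm d\mathcal L_Q(t_n)$, it suffices to show that $Q\mapsto Q^nf$ is continuous at $P$ if and only if all the $\nabla f_r$ are negligible.

Define a symmetric multilinear form on finite signed measures by $B_r(\mu_1,\dots,\mu_r)=\int f_r\,\mathrm d\mu_1\cdots\mathrm d\mu_r$, and put $B_r[\mu]=B_r(\mu,\dots,\mu)$. The binomial and polarization formulas read
$$\bigl(P+s(Q-P)\bigr)^nf-P^nf=\sum_{r=1}^n\binom nrs^rB_r[Q-P], \tag{7}$$
$$B_r(\mu_1,\dots,\mu_r)=\frac1{r!}\sum_{\emptyset\ne A\subseteq[r]}(-1)^{r-|A|}B_r\Bigl[\sum_{a\in A}\mu_a\Bigr]. \tag{8}$$

Suppose that the mixed differences are negligible, and let $Q_k\to P$. By Skorokhod's representation theorem, there are laws $\Lambda_k\to\bar P$ with marginals $P$ and $Q_k$. Then $B_r[Q_k-P]=\int\nabla f_r\,\mathrm d\Lambda_k^r\to0$ by Lemma 4. Formula (7) with $s=1$ gives continuity.

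Conversely, assume continuity. As $Q\to P$, the polynomial (7) tends to $0$ for every $s\in[0,1]$, so each $B_r[Q-P]$ tends to $0$. Averages of laws tending to $P$ also tend to $P$. Hence (8) shows that $B_r(Q_1-P,\dots,Q_r-P)\to0$ when all $Q_a\to P$. By multilinearity,
$$B_r(Q_1^+-Q_1^-,\dots,Q_r^+-Q_r^-)\to0\quad\text{when all } Q_a^\pm\to P. \tag{9}$$

Given laws $\Lambda_a$ on $\mathcal Z$ and Borel functions $w_a:\mathcal Z\to[-1,1]$, define the probabilities
$$Q_a^\pm=\int\left(\frac{1\pm w_a(x,y)}2\,\delta_y+\frac{1\mp w_a(x,y)}2\,\delta_x\right)\Lambda_a(\mathrm dx,\mathrm dy).$$
For this choice, the expression in (9) equals $\int\nabla f_r\prod_aw_a\,\mathrm d\Lambda_a$. The $\beta$-distance from $Q_a^\pm$ to the first marginal of $\Lambda_a$ is at most $\int\min\{d,2\}\,\mathrm d\Lambda_a$. So $Q_a^\pm\to P$ as $\Lambda_a\to\bar P$, uniformly in $w_a$. Thus the cut norm of $\nabla f_r$ tends to $0$, and Lemmas 3 and 4 show that $\nabla f_r$ is negligible. □

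*Proof of Theorem 4.* Clearly (ii) implies (i).

Assume (i), with $\eta\le1$. Fix $\varphi$, and put $H(x,y)=f^\varphi(y)-f^\varphi(x)$. To apply Lemma 3, take sequences $\Lambda_{a,k}\to\bar P$ and weights $w_{a,k}$ with values in $[-1,1]$. We must show that $\int H\prod_aw_{a,k}\,\mathrm d\Lambda_{a,k}\to0$. Since $w=(3/\eta)\bigl((1+\eta w/3)-1\bigr)$, multilinearity lets us assume instead that all weights lie in $[1-\eta/3,1+\eta/3]$.

The integral equals
$$B_n(\nu_{1,k},\dots,\nu_{n,k})-B_n(\mu_{1,k},\dots,\mu_{n,k}), \tag{10}$$
where $\mu_{a,k}$ and $\nu_{a,k}$ are the first and second marginals of $w_{a,k}\Lambda_{a,k}$. By tightness, every subsequence has a further one along which each $w_{a,k}\Lambda_{a,k}$ converges. The limit lies between $(1-\eta/3)\bar P$ and $(1+\eta/3)\bar P$. So both marginals tend to the same finite measure $g_aP$, with $|g_a-1|\le\eta/3$.

After normalization, every nonempty sum $\sum_{a\in A}g_aP$ has a density within $\eta$ of $1$. By (8), homogeneity and (i), both terms of (10) tend to $B_n(g_1P,\dots,g_nP)$. Lemma 3 now gives $\int|H|\,\mathrm d\Lambda^n\to0$ as $\Lambda\to\bar P$.

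Let $\Lambda_k\to\bar P$. Taking $n$ independent copies of a Skorokhod representation, we obtain $(X^k,Y^k)$ with law $\Lambda_k^n$ that converge almost surely to $(X,X)$, where $X$ has law $P^n$. Apply the preceding conclusion to the pairs $(X_i,X_i^k)$ and to the pairs $(X_i,Y_i^k)$. Both $f^\varphi(X^k)$ and $f^\varphi(Y^k)$ then tend to $f^\varphi(X)$ in probability. Letting $\varphi$ run through a determining sequence, we see that $S_n(X^k)$ and $S_n(Y^k)$ tend to $S_n(X)$ in probability. By Lemma 4, this proves (iii).

Finally, assume (iii), and let $g\le C$ and $Q_k\to gP$. Take couplings $\Lambda_k'$ of $gP$ and $Q_k$ with $\int\min\{d,1\}\,\mathrm d\Lambda_k'\to0$. Let $\Lambda_k$ be the sum of $\Lambda_k'/C$ and the image of $(1-g/C)P$ on the diagonal. Then $\Lambda_k\to\bar P$ and $\Lambda_k'\le C\Lambda_k$. Hence
$$\beta\bigl(\mathcal L_{Q_k}(t_n),\mathcal L_{gP}(t_n)\bigr)\le2C^n\int\pi(S_n(x),S_n(y))\,\mathrm d\Lambda_k^n\to0,$$
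which is (ii). □

## 4. Final remarks

Since Mizera [18], Hampel's theorem has been extended to finer topologies by Krätschmer, Schied and Zähle [16, 17], to mixing observations by Zähle [21], and to general statistical models by Zähle [22]. These works widen the setting, but their converses retain a consistency assumption and their conditions for fixed $n$ are only sufficient. We have kept to independent sampling and the weak topology, where the conditions can be made exact. Our criteria are qualitative; in particular, Lemma 3 rests on compactness and gives no modulus of continuity.

Subsampling distributions were developed for inference by Politis and Romano [20]. Blanc et al. [4] and Blanc and Valiant [5] use subsampling to convert protection against a perturbed law into protection against a perturbed data set, and theirs is the work closest to Theorem 1. They preserve the exact amount of contamination, which we do not, and their general bounds depend on the size of the sample space.

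The total variation bounds of Diaconis and Freedman [9] give Theorem 1(ii) directly when $N_n/n^2\to\infty$, or, for finite $\mathcal X$, when $N_n/n\to\infty$. On the remaining ample scales, sampling with and without replacement need not be close, and analytic continuation takes the place of that comparison. The weights $p_\lambda$ are those of Pólya's urn, whose Dirichlet representation is classical; see Blackwell and MacQueen [3]. The orthogonal expansion is a form of the decomposition associated with Hoeffding [13]. The first construction for Theorem 2 adapts the birthday argument, which also limits the bounds in [9].

For $n=1$, Theorem 3 corresponds to the classical criterion of almost everywhere continuity; see Billingsley and Topsøe [2]. The gap that opens for $n\ge2$ resembles the one between restricted and unrestricted double Riemann–Stieltjes integrals studied by Clarkson [7], and continuity in terms of mixed differences goes back to Bögel. The cut norm is due to Frieze and Kannan [11]. The passage to a limiting exchangeable array is standard in the theory of graph limits; see Diaconis and Janson [10] and Austin [1]. The step particular to Lemma 3 is the conditioning on $\Omega_L$. It is available because robustness constrains every nearby empirical probability, however unlikely.

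Condition (iii) of Theorem 4 is related to the resistance of Boente, Fraiman and Yohai [6]. There, the perturbation may be chosen separately for each sample. In Definition 3 it is chosen separately for each observation, and Example 1 shows that this makes a difference.
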